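\documentclass[reprint,onecolumn,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}

\usepackage{mathtools}
\usepackage[dvipsnames]{xcolor}
\usepackage[colorlinks=true,allcolors=red!50!black]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\data}{\mathcal{D}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Nadaraya--Watson asymptotics on the sphere by moving one datapoint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zavatone-Veth and Pehlevan used the random energy model to argue that Nadaraya--Watson smoothing with a radial basis function kernel, given exponentially many uniform samples on a high-dimensional sphere, shrinks the argument of a single-index target by an explicit factor. Here, we give a short, elementary proof of this pointwise asymptotic for every bounded measurable link function that is continuous at the predicted argument. We select one datapoint according to its kernel weight and translate its overlap with the test point. This replaces the density of states, the second moment method, and Laplace's method. The partition function is never evaluated, and one argument covers both phases and the critical point. For Lipschitz link functions, the same proof bounds the root-mean-square deviation from the asymptotic in dimension $d$ by a multiple of $d^{-1/2}$, uniformly in the sample size and the bandwidth.
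\end{abstract}


\maketitle

\section{Introduction}

Suppose that a function $f$ of a $d$-dimensional input is known only through a dataset $\data=\{(x_\mu,f(x_\mu))\}_{\mu=1}^{n}$. The Nadaraya--Watson (NW) estimator \cite{nadaraya,watson} predicts its value at a new point $x$ by averaging the labels with weights set by a kernel $k$:
\begin{align}\label{eqn:nw}
    \hat f_{\data}(x)=\frac{\sum_{\mu=1}^{n}k(x,x_\mu)f(x_\mu)}{\sum_{\mu=1}^{n}k(x,x_\mu)} .
\end{align}
What does this average return when $d$ is large and $n$ is exponential in $d$? Zavatone-Veth and Pehlevan \cite{zvp} answered this question for uniform data on the sphere, a radial basis function kernel, and a single-index target. They found that the estimator reproduces the link function with its argument multiplied by an explicit constant $r_\ast<1$. Their derivation, which is heuristic, treats \eqref{eqn:nw} as a Gibbs average in a random energy model (REM) \cite{derrida}. It builds on Lucibello and M\'ezard's analysis of dense associative memories \cite{lucibello}; Biroli and M\'ezard \cite{biroli} have studied kernel density estimation in the same spirit.

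The established rigorous approach to the REM proceeds by counting \cite{olivieri,dorlas,bovier}.\footnote{Short accounts can be found in Chapter 5 of \cite{mezard} and in the lecture notes \cite{kistler}.} One finds the number of states at each energy by first and second moment estimates, sums over energies to obtain the partition function to exponential order, and solves the resulting constrained maximization. Concentration of the Gibbs measure then follows by comparing restricted sums with the full one, or by convexity of the free energy (see \emph{e.g.} \cite[Proposition 5.1]{manai}). One can instead read \eqref{eqn:nw} as self-normalized importance sampling and apply a theorem of Chatterjee and Diaconis \cite[Theorem 1.2]{chatterjee}, but this identifies the limit only in the un-condensed phase. In fixed dimension, Bruno \emph{et al.} \cite{bruno} have obtained limit laws for the same weights in the context of softmax attention.

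In this note, we prove the asymptotic of \cite{zvp} without finding the size of the partition function. We use only two facts about it: decreasing one term of a positive sum decreases the sum, and increasing one term to at most the largest term can at most double the sum. These facts show that a datapoint drawn according to its weight has overlap with $x$ close to the smaller of two numbers. One is the overlap that the kernel would favor given unlimited data, and the other is the overlap of the nearest neighbor. The two phases of the REM are the two branches of this minimum.

The ingredients have precedents. Comparing a measure with a translate of itself is an old device, used for instance in Pfister's proof of the Mermin--Wagner theorem \cite{pfister}; its infinitesimal form is the integration by parts familiar from spin glass theory \cite{bovier}. That a softmax draw interpolates between exponential tilting and choosing the best sample underlies soft best-of-$n$ sampling \cite{verdun}. The location of the nearest neighbor is classical in the theory of random spherical codes \cite{shannon}, and appears also in \cite{lucibello}. Our contribution is the inequality \eqref{eqn:key}, which we have not seen elsewhere, and the proof that it makes possible. None of the cited results is used in that proof.

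\section{Translation argument for spherical data}\label{sec:proof}

We adopt the model of \cite{zvp}. The training inputs $x_\mu$ are independent and uniform on the sphere $\mathbb{S}^{d-1}(\sqrt d)$, on which we also fix a test point $x$ and a direction $w$. The kernel, the target, and the overlap of the test point with the target direction are
\begin{align}
    k(x,x_\mu)=e^{\beta\langle x,x_\mu\rangle},\qquad f(x_\mu)=g(\langle w,x_\mu\rangle/d),\qquad \rho=\langle w,x\rangle/d .
\end{align}
For a load $\alpha>0$ and an inverse bandwidth $\beta>0$, define
\begin{align}\label{eqn:rstar}
    r_\ast=\min\{a,b\},\qquad a=\sqrt{1-e^{-2\alpha}},\qquad b=\frac{\sqrt{1+4\beta^2}-1}{2\beta}.
\end{align}
As $b$ is the solution in $(0,1)$ of $b/(1-b^2)=\beta$, we have $b<a$ exactly when $\beta$ is below $\beta_c=a/(1-a^2)=e^{2\alpha}\sqrt{1-e^{-2\alpha}}$. Thus \eqref{eqn:rstar} is the two-phase formula of \cite{zvp}, with condensation threshold $\beta_c$.

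\begin{theorem}\label{thm:main}
Fix $\alpha,\beta>0$ and a bounded Borel function $g:[-1,1]\to\mathbb{R}$, and let $d\to\infty$ with $d^{-1}\log n\to\alpha$. If $\rho\in[-1,1]$ is fixed and $g$ is continuous at $\rho r_\ast$, then
\begin{align}\label{eqn:main}
    \hat f_{\data}(x)-g(\rho r_\ast)\longrightarrow 0
\end{align}
almost surely and in $L^s$ for every $1\le s<\infty$. If $g$ is continuous on $[-1,1]$, the same holds with $\rho$ depending arbitrarily on $d$.
\end{theorem}

The almost sure statement holds however the datasets in different dimensions are coupled. Regularity conditions on $g$ are left implicit in \cite{zvp}, but neither continuity nor boundedness can simply be omitted.\footnote{If $g$ is the indicator of the point $\rho r_\ast$, the estimator is almost surely zero. If $g(q)=e^{1/|q|}$ for $q\neq0$, it diverges in probability: every normalized weight is at least $e^{-2\beta d}/n$, and with probability tending to one some datapoint has $|\langle w,x_\mu\rangle|/d<d^{-2}$.}

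To prove the theorem, we take $d\ge5$, put $m=d-3$, and write
\begin{align}
    t_\mu=\langle x,x_\mu\rangle/d,\qquad q_\mu=\langle w,x_\mu\rangle/d,\qquad M=\max_\mu t_\mu,\qquad Z=\sum_{\mu=1}^{n}e^{\beta d t_\mu}.
\end{align}
The overlaps $\bt=(t_1,\dots,t_n)$ are independent. Each is a coordinate of a uniform unit vector in $\mathbb{R}^d$, and so has density
\begin{align}
    p(t)=p(0)\,(1-t^2)_+^{m/2},
\end{align}
where $y_+=\max\{y,0\}$. Given the data, draw an index $J$ with $\Prob(J=\mu\mid\data)=e^{\beta d t_\mu}/Z$. Then
\begin{align}\label{eqn:sample}
    \hat f_{\data}(x)=\E[g(q_J)\mid\data],
\end{align}
and our task is to show that $q_J$ is close to $\rho r_\ast$. In what follows, $\delta>0$ is arbitrary, and unconditional probabilities are over both $\data$ and $J$.

\paragraph*{Moving one datapoint.}
The tilted density $h(t)=e^{\beta d t}p(t)$ is maximal at the point $b_d\in(0,1)$ that solves $b_d/(1-b_d^2)=\beta d/m$. We claim that, for every $n$,
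\begin{align}\label{eqn:key}
    \Prob\big(|t_J-\min\{M,b_d\}|>\delta\big)\le 3e^{-m\delta^2/2}.
\end{align}
On $(-1,1)$ we have $(\log h)''(t)=-m(1+t^2)/(1-t^2)^2\le-m$, so that $|(\log h)'(t)|\ge m|t-b_d|$. Hence a step of length $\delta$ towards $b_d$ that does not pass $b_d$ multiplies $h$ by at least $e^{m\delta^2/2}$.

Now, the pair $(J,\bt)$ has probability density
\begin{align}
    F(\mu,\bt)=\frac{h(t_\mu)}{Z(\bt)}\prod_{\nu\ne\mu}p(t_\nu)
\end{align}
on $\{1,\dots,n\}\times\mathbb{R}^n$. Since $t_\mu\le M$, the event in \eqref{eqn:key} is the union of
\begin{align}
    A_-=\{(\mu,\bt):t_\mu>b_d+\delta\}
    \qquad\text{and}\qquad
    A_+=\{(\mu,\bt):t_\mu<\min\{M,b_d\}-\delta\}.
\end{align}
Let $S_\pm$ be the map that replaces $t_\mu$ by $t_\mu\pm\delta$ in $(\mu,\bt)$ and changes nothing else. On $A_\pm$, it moves $t_\mu$ towards $b_d$ without passing it. On $A_-$, the map $S_-$ decreases $Z$. On $A_+$, the map $S_+$ at most doubles $Z$, because the new term is at most $e^{\beta d M}\le Z$. Therefore
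\begin{align}
    F\le e^{-m\delta^2/2}\,F\circ S_-\quad\text{on }A_-,
    \qquad
    F\le 2e^{-m\delta^2/2}\,F\circ S_+\quad\text{on }A_+ .
\end{align}
For each $\mu$, the map $S_\pm$ is a translation of $\mathbb{R}^n$, so $F\circ S_\pm$ has total mass one. Integrating the two inequalities proves \eqref{eqn:key}.

\paragraph*{The nearest neighbor.}
Define $a_d\in[0,1)$ by $n(1-a_d^2)^{m/2}=1$. We next show that
\begin{align}\label{eqn:max}
    \Prob(|M-a_d|>\delta)\le 2e^{-m\delta^2/16}.
\end{align}
For $r,u\ge0$, we have $(1-(r+u)^2)_+\le(1-r^2)_+(1-u^2)_+$, and thus
\begin{align}\label{eqn:submult}
    p(r+u)\le(1-u^2)_+^{m/2}\,p(r)\le e^{-mu^2/2}\,p(r).
\end{align}
Integrating this over $r\geq 0$, or over $u\geq 0$ at $r=0$, gives respectively
\begin{align}\label{eqn:tail}
    \Prob(|t_1|>u)\le e^{-mu^2/2}
    \qquad\text{and}\qquad
    p(0)\ge\sqrt{m/(2\pi)} .
\end{align}
With $u=a_d$, the first inequality in \eqref{eqn:submult} reads $np(a_d+r)\le p(r)$. A union bound therefore gives $\Prob(M>a_d+\delta)\le\Prob(t_1>\delta)\le e^{-m\delta^2/2}$.

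For the lower tail, apply \eqref{eqn:submult} with $r=a_d-u$, where $0\le u\le a_d$. As $np(a_d)=p(0)$, we obtain
\begin{align}
    np(a_d-u)\ge p(0)e^{mu^2/2}\ge\sqrt{\frac{m}{2\pi}}\left(1+\frac{mu^2}{2}\right)\ge\frac{mu}{2}.
\end{align}
If $\delta\le2a_d$, integration over $0\le u\le\delta/2$ gives $n\Prob(t_1\ge a_d-\delta)\ge m\delta^2/16$, whence by independence
\begin{align}
    \Prob(M<a_d-\delta)=[1-\Prob(t_1\ge a_d-\delta)]^n\le e^{-m\delta^2/16}.
\end{align}
If $\delta>2a_d$, then $M<a_d-\delta$ forces $t_1<-\delta/2$, and the same bound follows from \eqref{eqn:tail}. This proves \eqref{eqn:max}.

Put $r_d=\min\{a_d,b_d\}$. Since $|\min\{M,b_d\}-r_d|\le|M-a_d|$, the bounds \eqref{eqn:key} and \eqref{eqn:max} combine to give
\begin{align}\label{eqn:t}
    \Prob(|t_J-r_d|>2\delta)\le5e^{-m\delta^2/16}.
\end{align}

\paragraph*{The target direction.}
Resolving $w$ and $x_\mu$ along $x$ and orthogonally to it gives
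\begin{align}\label{eqn:split}
    q_\mu=\rho t_\mu+\sqrt{(1-\rho^2)(1-t_\mu^2)}\;z_\mu .
\end{align}
By rotational invariance about $x$, the $z_\mu$ are independent of $\bt$, and each is a coordinate of a uniform unit vector in $\mathbb{R}^{d-1}$. The choice of $J$ depends on the data only through $\bt$, so $z_J$ has that same law and is independent of $t_J$. Applying \eqref{eqn:tail} in dimension $d-1$, we find that $\Prob(|q_J-\rho t_J|>\delta)\le e^{-(m-1)\delta^2/2}$. Together with \eqref{eqn:t} and $m\geq2$, this yields
\begin{align}\label{eqn:q}
    \Prob(|q_J-\rho r_d|>3\delta)\le6e^{-m\delta^2/16}.
\end{align}

We can now pass to the limit. From their definitions, $a_d\to a$ and $b_d\to b$, so $r_d\to r_\ast$. Given $\epsilon>0$, either continuity hypothesis provides a $\delta>0$, independent of $d$, such that $|g(q)-g(\rho r_\ast)|\le\epsilon$ whenever $|q-\rho r_\ast|\le4\delta$. Once $|r_d-r_\ast|\le\delta$, the representation \eqref{eqn:sample} gives
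\begin{align}
    |\hat f_{\data}(x)-g(\rho r_\ast)|\le\epsilon+2\sup|g|\;\Prob\big(|q_J-\rho r_d|>3\delta\,\big|\,\data\big).
\end{align}
By \eqref{eqn:q}, the conditional probabilities on the right have expectations that are summable over $d$, so they tend to zero almost surely. Letting $\epsilon\downarrow0$ along a sequence proves almost sure convergence in \eqref{eqn:main}. Convergence in $L^s$ follows because $|\hat f_{\data}(x)|\le\sup|g|$. This completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section{Finite-size error}\label{sec:rate}

Explicit error bounds in $d$ were left open in \cite{zvp}, where simulations suggested deviations of order $d^{-1/2}$. Such a bound is already contained in \eqref{eqn:q}. For any $d\ge5$, $n\ge2$, $\beta>0$ and $\rho\in[-1,1]$, define $r_\ast$ by \eqref{eqn:rstar} with $\alpha=d^{-1}\log n$. We claim that, if $g$ is $L$-Lipschitz on $[-1,1]$, then
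\begin{align}\label{eqn:rate}
    \Big(\E\big[(\hat f_{\data}(x)-g(\rho r_\ast))^2\big]\Big)^{1/2}\le\frac{31L}{\sqrt{d-3}} .
\end{align}

We first compare $r_d$ with $r_\ast$. With $\lambda=d/m>1$, we have $b\le b_d$, and hence $b_d=\lambda\beta(1-b_d^2)\le\lambda\beta(1-b^2)=\lambda b$. Bernoulli's inequality gives $a^2\le a_d^2=1-(1-a^2)^\lambda\le\lambda a^2$. Thus $r_d/\lambda\le r_\ast\le r_d$, and so $|r_d-r_\ast|\le3/d\le1/\sqrt m$. Next, integrating \eqref{eqn:q} gives
\begin{align}
    \E[(q_J-\rho r_d)^2]\le\int_0^\infty6e^{-my/144}\,\mathrm{d}y\le\frac{30^2}{m}.
\end{align}
By \eqref{eqn:sample} and Jensen's inequality, the left-hand side of \eqref{eqn:rate} is at most $L\,(\E[(q_J-\rho r_\ast)^2])^{1/2}$. The triangle inequality now gives the claim.

The constant in \eqref{eqn:rate} is crude, but over the class of Lipschitz link functions the power of $d$ cannot be improved in either phase. Indeed, take $g(q)=|q|$ and $\rho=0$ in the limit of Theorem~\ref{thm:main}. Then \eqref{eqn:t} and \eqref{eqn:split}, together with the standard limit $\sqrt d\,\E|z_1|\to\sqrt{2/\pi}$, give
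\begin{align}
    \sqrt d\;\E|\hat f_{\data}(x)-g(0)|=\E\Big[\sqrt{1-t_J^2}\Big]\,\sqrt d\;\E|z_1|\longrightarrow\sqrt{2(1-r_\ast^2)/\pi}>0 .
\end{align}

\section{Large target functions}\label{sec:large}

The counting approach also supplies the free energy, which is used in \cite{zvp} to treat exponentially large targets. We can recover it by reversing the usual order of the argument. Let $d^{-1}\log n\to\alpha>0$. Writing $Z(\beta)$ to display the inverse bandwidth, we have $Z(0)=n$ and $\partial_\beta\log Z(\beta)=d\,\E[t_J\mid\data]$. By \eqref{eqn:t}, $\E|t_J-r_\ast|$ tends to zero at every $\beta>0$, and it is at most $2$. Integrating in $\beta$ and using dominated convergence, we obtain
\begin{align}
    \frac1d\log Z(\beta)\longrightarrow\phi_\ast(\beta):=\alpha+\int_0^\beta r_\ast(\alpha,y)\,\mathrm{d}y=\alpha+\beta r_\ast+\frac12\log(1-r_\ast^2)
\end{align}
in $L^1$, where we set $r_\ast=0$ at $\beta=0$. To check the closed form, note that it is continuous, equals $\alpha$ at $\beta=0$, and has derivative $r_\ast+[\beta-r_\ast/(1-r_\ast^2)]\,\partial_\beta r_\ast$ away from $\beta_c$. The bracket vanishes below $\beta_c$, and $\partial_\beta r_\ast$ vanishes above it.

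Now fix $\gamma>0$ and $\rho$, and take the target $f(x_\mu)=e^{\gamma\langle w,x_\mu\rangle}$. By rotational invariance, the numerator of \eqref{eqn:nw} has the law of $Z(\beta')$, where $\beta'=\Vert\beta x+\gamma w\Vert/\sqrt d=\sqrt{\beta^2+\gamma^2+2\beta\gamma\rho}$. Hence
\begin{align}
    \frac1d\log\hat f_{\data}(x)\longrightarrow\phi_\ast(\beta')-\phi_\ast(\beta)
\end{align}
in $L^1$, which is the formula obtained in Section VI of \cite{zvp}.\footnote{When $\beta$ and $\beta'$ both exceed $\beta_c$, the limit equals $(\beta'-\beta)\sqrt{1-e^{-2\alpha}}$. A remark in \cite{zvp} states that it then vanishes, but this is so only if $\beta'=\beta$.}

\section{Conclusions}

We have proved the pointwise asymptotic of Zavatone-Veth and Pehlevan by comparing the law of the overlaps with a translate of itself. The factor $r_\ast$ is the smaller of the overlap that the kernel prefers and the largest overlap that the data provide. The proof keeps these two quantities apart: the sample size plays no part in the translation argument, and the bandwidth plays no part in locating the nearest neighbor. This is why the condensation transition needs no separate treatment, and why the error bound \eqref{eqn:rate} is uniform across it.

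Our results concern a fixed test point. They do not settle the conjectures of \cite{zvp} on the relative generalization and training errors. At a random test point, $\rho$ is itself of order $d^{-1/2}$, so the corrections bounded in Section~\ref{sec:rate} can be comparable to the signal and would have to be computed. Anisotropic data would also need further work, since the overlap with the target would no longer split off as in \eqref{eqn:split}. The translation step, however, uses nothing about the sphere beyond the strong log-concavity of the overlap density, and may be useful for other smoothers.

\appendix

\section{Table of notation}

The following table relates the quantities in our proof to those in the large deviations analysis of \cite{zvp}.
\begin{center}
\begin{tabular}{c|c|c}
Quantity & Our notation & Counterpart in \cite{zvp} \\ \hline
overlaps of the selected datapoint & $t_J$, $q_J$ & integration variables $t$, $q$ \\
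mode of the tilted overlap density & $b_d\to b$ & $r_\ast$ in the un-condensed phase \\
typical overlap of the nearest neighbor & $a_d\to a$ & $r_\ast$ in the condensed phase \\
limit of $d^{-1}\log Z$ & $\phi_\ast$ & $\phi(r_\ast,\theta_\ast)$
\end{tabular}
\end{center}

\end{document}
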